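# Locally Minimax Calibration Bands within the Exponential Dispersion Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calibration band bounds the ordered means of independent responses simultaneously, at a prescribed confidence level and for every sample size. Delong–Gatti–Wüthrich (2025) constructed such bands for the exponential dispersion family and left the study of their width open. We construct a band that has the same coverage under the same assumptions and is optimal to first order. Away from long flat stretches of the means, no valid band can be narrower by a fixed percentage, on a fixed share of the observations, throughout a small neighbourhood of any mean vector. The error terms of this statement are universal: it needs no smoothness, no condition on the volumes and no normal approximation. For smooth mean curves, the full band of Delong–Gatti–Wüthrich asymptotically needs at least $27/4$ times as many observations to reach our width. For normal, gamma and inverse Gaussian responses, we also remove the assumption of a known dispersion parameter while keeping finite-sample coverage.

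## 1 Introduction

Mean estimates can be validated by checking whether they lie inside a simultaneous confidence band for the true means. The power of this check depends on the width of the band, so it is natural to ask how narrow a valid band can be.

For ordered means, Yang–Barber [14] gave finite-sample bands for sub-Gaussian responses, and Dimitriadis et al. [7] gave narrower ones, with rates of convergence, for binary responses. Delong–Gatti–Wüthrich [5, Theorem 4.1] extended the latter construction to the exponential dispersion family (EDF). They observe that their union bound is conservative, and they assume the dispersion parameter to be known. Delong–Wüthrich [6] later developed finite-sample calibration tests within the EDF based on split likelihood ratios.

The sharp results that we are aware of concern Gaussian white noise. The closest is Dümbgen [8]. He determines the worst-case constant for a Lévy distance. For continuously differentiable curves, he also proves a lower bound on the largest distance between band and curve over an interval, which his band attains pointwise. Datta et al. [4] extend this to several dimensions. Cai et al. [2] obtain intervals at one point that are optimal at every monotone function up to a constant factor. For exponential families, Frick et al. [11] derive asymptotic multiscale bands for step functions.

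Our main result, Theorem 4.4, gives optimality with constant one for every member of the EDF, all volumes and arbitrary ordered means. It compares two bands index by index on the same data. It also covers situations without a Gaussian limit, such as Poisson responses with few events per relevant block.

Several ingredients are known. We use the exact block p-values of [5, 7], Fisher's combination rule [10], and scale-dependent levels as in Dümbgen–Spokoiny [9], in the weighted Bonferroni form of Walther–Perry [13]. Truncated curves serve as least favourable alternatives in [2, 8], and sparse priors are a standard tool in multiple testing, see Abraham et al. [1]. What is new is the resulting band, and a pair of matching bounds in terms of the realized likelihood ratio that do not require this ratio to concentrate.

**Organization.** Section 2 fixes the framework, and Section 3 constructs the band. Section 4 shows its optimality. Section 5 compares it with the bands of [5], and Section 6 treats an unknown dispersion parameter. Section 7 concludes. The proofs are collected in the appendix.

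## 2 Calibration bands within the exponential dispersion family

We write $Y\sim\mathrm{EDF}(\vartheta,v,\varphi,\kappa)$ if $Y$ has the density
$$\exp\Big\{\frac{y\vartheta-\kappa(\vartheta)}{\varphi/v}+a(y;v/\varphi)\Big\},\qquad \vartheta\in\Theta,$$
with respect to a $\sigma$-finite measure that does not depend on $\vartheta$; see Jørgensen [12]. The assumptions of [5] are in force throughout.

**Assumption 2.1.** The interior $\mathring\Theta$ is non-empty, and the dominating measures are not point masses. The responses $Y_i\sim\mathrm{EDF}(\theta_i,v_i,\varphi,\kappa)$, $1\le i\le n$, are independent, with
$$\theta\in\mathcal T=\{\theta\in\mathring\Theta^n:\theta_1\le\dots\le\theta_n\}.$$

Then $\kappa$ is smooth on $\mathring\Theta$ with $\kappa''>0$, and $\mathbb E[Y_i]=\kappa'(\theta_i)$. We state all bands on the canonical scale. Applying $\kappa'$ turns them into bands on the means. A band $(L,U)$ *covers* $\theta$ if $L_i\le\theta_i\le U_i$ for all $i$. Given $\alpha\in(0,1)$, it is *honest* if it covers $\theta$ with $\mathbb P_\theta$-probability at least $1-\alpha$, for every $\theta\in\mathcal T$.

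A *block* is a set $B=\{j,\dots,k\}$, also written $j{:}k$. For a set of indices $A$, define
$$v_A=\sum_{j\in A}v_j,\qquad w_A=\frac{v_A}{v_{1:n}},\qquad Z_A=\frac1{v_A}\sum_{j\in A}v_jY_j,\qquad N=\frac{v_{1:n}}{\varphi}.$$
We call $w_A$ the *share* of $A$. Let $p_B^-(\vartheta)$ and $p_B^+(\vartheta)$ be the masses that $\mathrm{EDF}(\vartheta,v_B,\varphi,\kappa)$ gives to $[Z_B,\infty)$ and $(-\infty,Z_B]$, respectively.

By [5, Proposition 3.4 and Lemma 3.6], this law is stochastically increasing in $\vartheta$, and it stochastically dominates $Z_B$ if $\theta_j\le\vartheta$ on $B$. Hence $p_B^-$ is non-decreasing, and
$$\mathbb P_\theta\big(p_B^-(\vartheta)\le x\big)\le x\quad\text{for }x\in[0,1],\text{ whenever }\max_{j\in B}\theta_j\le\vartheta. \tag{2.1}$$
For a set $\mathcal J$ of blocks and $\delta=\alpha/(2|\mathcal J|)$, the lower bound of [5, Theorem 4.1] reads, after merging known ties,
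$$L_i^{\mathcal J}=\sup\{\vartheta\in\mathring\Theta: p_B^-(\vartheta)<\delta\text{ for some }B\in\mathcal J\text{ within }1{:}i\}.$$
The bound $U_i^{\mathcal J}$ is symmetric, and the *full band* uses all blocks. We set $\sup\emptyset=\inf\Theta$ and $\inf\emptyset=\sup\Theta$.

## 3 Construction of the calibration bands

### 3.1 Combining adjacent blocks

A single block average ignores the trend of the means inside the block. We therefore use *chains*, i.e., sequences $\mathbf B=(B_1,\dots,B_m)$ of blocks, each starting right after the previous one ends. Given weights $\omega(\mathbf B)\ge0$, let $c_{\mathbf B}$ be the $(1-\alpha\omega(\mathbf B)/2)$-quantile of the $\Gamma(m,1)$ distribution, and set
$$T_{\mathbf B}^\pm(\vartheta)=-\sum_{b=1}^m\log p_{B_b}^\pm(\vartheta).$$

**Theorem 3.1.** *For any deterministic weights with $\sum_{\mathbf B}\omega(\mathbf B)\le1$, the following band is honest:*
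$$\begin{aligned}
L_i&=\sup\{\vartheta\in\mathring\Theta:T^-_{\mathbf B}(\vartheta)>c_{\mathbf B}\text{ for some chain }\mathbf B\text{ within }1{:}i\},\\
U_i&=\inf\{\vartheta\in\mathring\Theta:T^+_{\mathbf B}(\vartheta)>c_{\mathbf B}\text{ for some chain }\mathbf B\text{ within }i{:}n\}.
\end{aligned}$$

Equal weights on the one-block chains in $\mathcal J$ give back the band of [5]. We also note that Chernoff's inequality yields
$$T_{\mathbf B}^-(\vartheta)\ge\bar T_{\mathbf B}^-(\vartheta):=\sum_{b=1}^m\frac{v_{B_b}}{\varphi}\sup_{\eta\in\mathring\Theta,\ \eta\ge\vartheta}\big[(\eta-\vartheta)Z_{B_b}-\kappa(\eta)+\kappa(\vartheta)\big], \tag{3.1}$$
and likewise $T^+_{\mathbf B}\ge\bar T^+_{\mathbf B}$, with the supremum taken over $\eta\le\vartheta$.

### 3.2 Choice of the weights

Put $s_0=0$ and $s_k=w_{1:k}$. For $r\ge1$ and each multiple $g\in[0,1]$ of $2^{-r}$, cut $\{1,\dots,n\}$ after $\max\{k:s_k\le g\}$ and after $\min\{k:s_k\ge g\}$. We call the resulting blocks *$r$-cells*.

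**Lemma 3.2.** *There are at most $2^{r+1}$ $r$-cells. A block $B$ contains at most $2^{r+1}w_B+3$ of them, and these exhaust $B$ up to a share of $2\cdot2^{-r}$.*

If the $m$ blocks of $\mathbf B$ are unions of $r$-cells, with $M$ cells in total, set
$$\omega_r(\mathbf B)=\Big[2^{r+1}\,r(r+1)\,M(M+1)\,m(m+1)\binom{M-1}{m-1}\Big]^{-1}. \tag{3.2}$$
Otherwise set $\omega_r(\mathbf B)=0$. Such a chain is determined by its last cell, by $M$ and $m$, and by $m-1$ of the $M-1$ inner cuts. Thus $\omega=\max_r\omega_r$ has total mass at most one.

From now on, $(L,U)$ denotes the band with these weights, which we call the *dyadic band*. It needs no tuning and no simulation. For given $\vartheta$, $r$, $m$ and end points, the best chain is found by dynamic programming, because $T^\pm_{\mathbf B}$ is additive over blocks. The band extends to regression modeling by conditioning on the features, as in [5, Theorem 6.3].

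## 4 Optimality of the calibration bands

### 4.1 Bounds on the width

We state the results of this subsection for $L$. Those for $U$ follow by reversing the order and the signs of the responses. For $a\le b$ in $\mathring\Theta$, define
$$\psi(a,b)=\frac{\kappa(a)+\kappa(b)}2-\kappa\Big(\frac{a+b}2\Big)=\frac12\int_a^b\min(u-a,b-u)\,\kappa''(u)\,du. \tag{4.1}$$
This quantity increases with the interval $[a,b]$.

**Proposition 4.1.** *For $j\le i$ and $\vartheta\in\mathring\Theta$ with $\vartheta<\theta_j$,*
$$\mathbb P_\theta(L_i<\vartheta)\le\frac{10^6}{\alpha\,w_{j:i}^2}\exp\{-Nw_{j:i}\,\psi(\vartheta,\theta_j)/2\}.$$

Inside a flat stretch of fixed share and height, the band therefore shrinks at the parametric rate $N^{-1/2}$, with no logarithmic factor. Elsewhere, we compare it with a likelihood ratio that uses the true $\theta$.

**Definition 4.2.** A *lower target* for $\theta$ is a pair $t=(i,\vartheta)$ with $\vartheta\in\mathring\Theta$ and $\vartheta<\theta_i$. Its *window* is $W_t=\{j\le i:\theta_j>\vartheta\}$. An *upper target* has $\vartheta>\theta_i$ and $W_t=\{j\ge i:\theta_j<\vartheta\}$. In both cases, we set
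$$\rho_t=w_{W_t},\qquad\ell_t=\log\frac1{\alpha\rho_t},\qquad\Lambda_t=N\sum_{j\in W_t}w_j\big[(\theta_j-\vartheta)Y_j-\kappa(\theta_j)+\kappa(\vartheta)\big].$$

Below, $\ell_0$ is a sufficiently large universal constant, and
$$\ell\ge\ell_0,\qquad\varepsilon=\sqrt{(\log\ell)/\ell}.$$

**Proposition 4.3.** *Let $\theta\in\mathcal T$. For $i$ in a set $S$, let $t_i=(i,\theta_i-d_i)$ be lower targets with $\ell_{t_i}\ge\ell$. Then*
$$\sum_{i\in S}w_i\,\mathbb P_\theta\Big(\Lambda_{t_i}>(1-\varepsilon)\ell_{t_i},\ \ \theta_i-L_i>(1+53\varepsilon)d_i\Big)\le4\ell^{-3}.$$

Thus the dyadic band nearly reaches a target once $\Lambda_t$ exceeds $(1-\varepsilon)\ell_t$. The main result rests on the converse: every honest band needs this much evidence.

### 4.2 Main result

**Theorem 4.4.** *Let $\theta\in\mathcal T$ and $S\subseteq\{1,\dots,n\}$. For $i\in S$, let $\Delta_i>0$ satisfy*
$$\alpha\sum_{j=1}^nw_j\mathbf 1\{|\theta_j-\theta_i|<\Delta_i\}\le e^{-\ell}. \tag{4.2}$$
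*For every honest, possibly randomized, band $(L',U')$, there is $\theta'\in\mathcal T$ with*
$$\sum_{j=1}^nw_j\mathbf 1\{\theta_j'\ne\theta_j\}\le\frac{18}\ell,\qquad\max_j|\theta'_j-\theta_j|\le\max_{i\in S}\Delta_i,$$
*such that*
$$\sum_{i\in S}w_i\,\mathbb P_{\theta'}\big((L',U')\text{ covers }\theta'\text{ and beats }(L,U)\text{ at }i\big)\le\frac{18}\ell. \tag{4.3}$$
*Here, "beats at $i$" means that for some $x\in[e^{-\ell}\Delta_i,\Delta_i]$,*
$$\theta_i'-L_i'<x<\frac{\theta_i'-L_i}{1+55\varepsilon}\qquad\text{or}\qquad U_i'-\theta_i'<x<\frac{U_i-\theta_i'}{1+55\varepsilon}.$$

No constant depends on $\kappa$, $\varphi$, $n$, $\alpha$, $\theta$ or the volumes. The competitor may be designed with knowledge of $\theta$, whereas the dyadic band uses none of $\theta$, $\ell$ and $\Delta_i$.

The numbers $\Delta_i$ only fix the range of distances under comparison. Condition (4.2) holds with a large $\ell$ whenever a small share of the parameters lies within $\Delta_i$ of $\theta_i$. In the setting of Section 5, one may take $\Delta_i=n^{-1/4}$ and $\ell=(\log n)/5$. The range is then $[n^{-9/20},n^{-1/4}]$, which contains the relevant order $(\log n/n)^{1/3}$.

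**Remark 4.5.** As usual in local minimax theory, one cannot always take $\theta'=\theta$. An honest competitor may return the single vector $\theta$ with probability $\alpha/2$, and a band of level $1-\alpha/2$ otherwise. The theorem allows gains at particular vectors, and it shows that they cannot persist on a neighbourhood.

## 5 Comparison with Delong–Gatti–Wüthrich's calibration bands

Fix $\alpha$, $\varphi$ and $\kappa$. Let $v_i=1$ and $\theta_i=g(i/n)$, where $g:[0,1]\to\mathring\Theta$ is continuously differentiable with $g'>0$. Define
$$R_i=\Big(\frac{2\varphi\,g'(i/n)}{\kappa''(\theta_i)}\cdot\frac{\log n}n\Big)^{1/3}.$$

**Theorem 5.1.** *The following statements, and their analogues for the upper bounds, hold as $n\to\infty$.*

*(a) For every $\tau>1$, we have $n^{-1}\sum_i\mathbb P_\theta(\theta_i-L_i>\tau R_i)\to0$.*

*(b) Let $\mathcal J=\mathcal J_n$ be deterministic with $\log|\mathcal J|/\log n\to\beta$. If $0<\tau^3<\frac{27}8\max(\beta,\frac13)$, then*
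$$\frac1n\sum_{i=1}^n\mathbb P_\theta\big((L^{\mathcal J},U^{\mathcal J})\text{ covers }\theta,\ \ \theta_i-L_i^{\mathcal J}<\tau R_i\big)\to0.$$

The full band has $\beta=2$. When it covers, it is asymptotically wider than the dyadic band by a factor of at least $(27/4)^{1/3}\approx1.89$ at almost all indices. No deterministic choice of $\mathcal J$ brings this factor below $(9/8)^{1/3}$. In the normal case, $R_i$ is the distance that Dümbgen [8, Theorem 4.3] attains with a kernel designed for differentiable curves.

**Remark 5.2.** The dyadic band need not lie inside $(L^{\mathcal J},U^{\mathcal J})$ for every sample. Averaging the two weight systems gives an honest band that always lies inside the band of [5] of level $1-\alpha/2$. The appendix shows that Section 4 and Theorem 5.1(a) also apply to this band.

## 6 Unknown dispersion parameter

Consider normal, gamma or inverse Gaussian responses with unit deviance $\mathfrak d$, and let $n\ge2$. Define the deviance within neighbouring pairs by
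$$D=\sum_{b=1}^{\lfloor n/2\rfloor}\ \sum_{j=2b-1}^{2b}v_j\,\mathfrak d\big(Y_j,Z_{(2b-1):2b}\big).$$
If the two means in each pair agree, the distribution function $G_\varphi$ of $D$ does not depend on these means. Set
$$\hat\varphi=\sup\{\varphi'>0:G_{\varphi'}(D)\ge\alpha/2\}.$$
In the normal and inverse Gaussian cases, $\hat\varphi$ is $D$ divided by the $\alpha/2$-quantile of $\chi^2_{\lfloor n/2\rfloor}$. The *plug-in band* is the dyadic band built with $\alpha/2$ in place of $\alpha$, and with the statistics $\bar T^\pm$ of (3.1) evaluated at $\hat\varphi$.

**Theorem 6.1.** *(a) The plug-in band covers $\theta$ with probability at least $1-\alpha$, for all $\theta\in\mathcal T$ and $\varphi>0$.*

*(b) Theorem 4.4 holds for the plug-in band, even against competitors that know $\varphi$, if the events in (4.3) are intersected with $\{\hat\varphi\le(1+\varepsilon)\varphi\}$.*

*(c) Fix $\alpha$ and $\varphi$. Uniformly over volumes and ordered parameters in fixed compact subsets of $(0,\infty)$ and $\mathring\Theta$, we have $\hat\varphi\le\varphi+O_{\mathbb P}(n^{-1/2})$.*

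In the setting of (c), condition (4.2) forces $\ell=O(\log n)$, so the event in (b) has probability tending to one. Estimating the dispersion then costs nothing to first order.

## 7 Conclusion

Combining exact p-values along dyadic chains gives a calibration band that is valid for every sample size and locally minimax with constant one, uniformly over the EDF. For the three classical continuous families, the dispersion parameter need not be known.

We have not optimized the constants, and $\ell_0$ is large. The results on the width are therefore uniform large-sample statements, and they do not quantify the gain for a given dataset. Sharper constants and an unknown dispersion in other families remain open.

## A Proofs

**Proof of Theorem 3.1.** Suppose $L_i>\theta_i$ for some $i$. Since $T^-_{\mathbf B}$ is non-increasing, some chain with last index $k\le i$ then has $T^-_{\mathbf B}(\theta_k)>c_{\mathbf B}$. By (2.1) and independence, $T_{\mathbf B}^-(\theta_k)$ is stochastically dominated by $\Gamma(m,1)$. For a given chain, this event thus has probability at most $\alpha\omega(\mathbf B)/2$. Sum over all chains, and argue symmetrically for $U$. $\square$

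**Proof of Lemma 3.2.** Each multiple of $2^{-r}$ in $(0,1)$ creates at most two cuts, which gives the first claim. Cuts strictly inside $B=j{:}k$ come from multiples in $(s_{j-1},s_k)$. There are at most $2^rw_B+1$ such multiples, which gives the second claim.

If $j{:}k$ is a cell with $j<k$, then $(s_{j-1},s_k)$ contains no multiple, because one of the two cuts of that multiple would split the cell. Such a cell has share at most $2^{-r}$. At most two cells meet $B$ without lying in it, and they are of this kind. $\square$

**Lemma A.1.** *(a) For $\eta_j\in\mathring\Theta$ with $\eta_j\le\theta_j$, let*
$$\Lambda=N\sum_{j\in A}w_j\big[(\theta_j-\eta_j)Y_j-\kappa(\theta_j)+\kappa(\eta_j)\big],\qquad \Psi=N\sum_{j\in A}w_j\psi(\eta_j,\theta_j).$$
*Then $\mathbb P_\theta(\Lambda\le-u)\le e^{-u}$ and $\mathbb P_\theta(\Lambda>2)\le6\Psi$.*

*(b) Let $0<\varepsilon\le1$, and let $a\le b\le c$ and $b'=b-\varepsilon(c-b)$ lie in $\mathring\Theta$. Then*
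$$\psi(a,c)\le\frac3\varepsilon\big[\psi(a,b)+\psi(b',c)\big].$$

**Proof.** (a) We have $\mathbb E[e^{-\Lambda}]=1$ and $\mathbb E[e^{-\Lambda/2}]=e^{-\Psi}$, so $\mathbb E[(1-e^{-\Lambda/2})^2]\le2\Psi$. Both claims follow from Markov's inequality.

(b) Compare the integrands in (4.1) for $u\in[a,c]$. If $u\le b-\varepsilon(c-b)/2$, then $c-u\le(3/\varepsilon)(b-u)$. Otherwise, $c-u\le\frac32(c-b)\le(3/\varepsilon)(u-b')$. $\square$

**Convention.** In the next three proofs, $(L,U)$ denotes a wider band. It uses the dyadic weights, the $(1-\alpha\omega/4)$-quantiles as critical values $c_{\mathbf B}$, and the statistics $\bar T^\pm/(1+\varepsilon)$. In Proposition 4.1, any $\varepsilon\in[0,1]$ is allowed. This band contains the dyadic band and the band of Remark 5.2. On $\{\hat\varphi\le(1+\varepsilon)\varphi\}$, it also contains the plug-in band. All three statements pass to narrower bands.

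**Proof of Proposition 4.1.** Put $x=w_{j:i}$ and choose $r$ with $x/8<2^{-r}\le x/4$. By Lemma 3.2, the $r$-cells inside $j{:}i$ form a block $B$ with $w_B\ge x/2$ and $M\le18$. Since $r(r+1)\le\frac32\,2^r$, the one-block chain $B$ satisfies $e^{c_B}=4/(\alpha\omega(B))\le10^6/(\alpha x^2)$.

With $a=\theta_j-\vartheta$, we have
$$\bar T^-_B(\vartheta)\ge X:=Nw_B[aZ_B-\kappa(\theta_j)+\kappa(\vartheta)].$$
The map $u\mapsto\kappa(u-a/2)-\kappa(u)$ is non-increasing, and $\theta_k\ge\theta_j$ on $B$. Therefore $\mathbb E[e^{-X/2}]\le e^{-Nw_B\psi(\vartheta,\theta_j)}$. The event $L_i<\vartheta$ implies $X\le2c_B$, and Markov's inequality gives the claim. $\square$

**Proof of Proposition 4.3.** All $O$-terms have universal constants. We index the quantities of Definition 4.2 by $i$, and we put
$$\vartheta_i=\theta_i-d_i,\qquad\vartheta_i'=\vartheta_i-53\varepsilon d_i.$$
Let $E_i=\{\Lambda_i>(1-\varepsilon)\ell_i,\ L_i<\vartheta'_i\}$. We discard the indices with $\vartheta'_i\notin\mathring\Theta$, since $E_i$ is then empty.

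For an integer $q\ge0$, *class $q$* consists of the indices with $2^{-q-1}<\rho_i\le2^{-q}$. For such an index, set
$$\lambda=\log(2^{q+1}/\alpha),\qquad\gamma=2^{-q}\lambda^{-4},\qquad i^-=\max\{j\le i:w_{j:i}\ge\gamma\}.$$
Then $i^-\in W_i$ and $\ell\le\ell_i\le\lambda\le\ell_i+1$. Moreover, $\log\lambda\le\varepsilon^2\lambda$ and $\varepsilon^{-2}\le\lambda$. We distinguish three types of indices.

*Type 1: $N\gamma\,\psi(\vartheta_i',\theta_{i^-})\ge6\lambda$.* Proposition 4.1 with $j=i^-$ gives $\mathbb P(E_i)\le10^6\lambda^8e^{-\lambda}\le\ell^{-3}$.

*Type 2: $N\gamma\,\psi(\vartheta_i,\theta_i)\le36\lambda/\varepsilon$.* We drop the index $i$ from $d$, $\vartheta$, $\vartheta'$, $W$ and $\Lambda$. Put $J=\lceil1/\varepsilon\rceil$, and choose $r$ with $2^{-q-1}\lambda^{-10}<2^{-r}\le2^{-q}\lambda^{-10}$. For $1\le b\le J$, let $B_b$ be the union of the $r$-cells inside
$$\{j\in W:(b-1)d/J<\theta_j-\vartheta\le bd/J\}.$$
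The remainder $A=W\setminus\bigcup_bB_b$ has share $w_A\le2J2^{-r}\le2J\gamma\lambda^{-6}<\rho_i$. Let $\Lambda_A$ be the part of $\Lambda$ that comes from $A$. By Lemma A.1(a),
$$\mathbb P(\Lambda_A>2)\le6Nw_A\psi(\vartheta,\theta_i)\le864\lambda^{-4}\le\ell^{-3}. \tag{A.1}$$

The non-empty $B_b$ and the gaps between them form a chain $\mathbf B$ within $W$. It has $m\le4/\varepsilon$ blocks, and Lemma 3.2 gives $M+1\le\lambda^{11}$. By (3.2),
$$\log\frac4{\alpha\omega(\mathbf B)}\le\lambda+11m\log\lambda+O(\log\lambda).$$
By Chernoff's inequality, a $\Gamma(m,1)$ variable exceeds $x$ with probability at most $\lambda^me^{-(1-1/\lambda)x}$. As $12m\log\lambda\le48\varepsilon\lambda$, we obtain
$$(1+\varepsilon)c_{\mathbf B}\le\big(1+49\varepsilon+O(\varepsilon^2)\big)\lambda. \tag{A.2}$$

Next, put $\sigma=51\varepsilon\le1$ and $a_b=(1+\sigma)bd/J$. For $j\in B_b$, write $x_j=\theta_j-\vartheta$ and $e_j=a_b-(1+\sigma)x_j\in[0,2\varepsilon d]$. Then $\vartheta'+e_j\le\vartheta$ and $\vartheta'+a_b\le\theta_j$. The chord slopes of $\kappa$ increase in both end points, so
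$$\begin{aligned}
\kappa(\vartheta'+a_b)-\kappa(\vartheta'+e_j)&\le(1+\sigma)[\kappa(\theta_j)-\kappa(\vartheta)],\\
\kappa(\vartheta'+e_j)-\kappa(\vartheta')&\le\kappa(\theta_j)-\kappa(\theta_j-e_j).
\end{aligned}$$
In (3.1), take $\eta=\vartheta'+a_b$ on $B_b$ and $\eta=\vartheta'$ on the gaps. This gives
$$\bar T^-_{\mathbf B}(\vartheta')\ge(1+\sigma)(\Lambda-\Lambda_A)+N\sum_{j\in W\setminus A}w_j\big[e_jY_j-\kappa(\theta_j)+\kappa(\theta_j-e_j)\big].$$
By Lemma A.1(a), the last term exceeds $-3\log\ell$ with probability at least $1-\ell^{-3}$. Combine this with (A.1). Outside an event of probability at most $2\ell^{-3}$, the inequality $\Lambda>(1-\varepsilon)\ell_i$ implies
$$\bar T^-_{\mathbf B}(\vartheta')\ge\big(1+50\varepsilon-O(\varepsilon^2)\big)\lambda.$$
By (A.2), this forces $L_i\ge\vartheta'$. Hence $\mathbb P(E_i)\le2\ell^{-3}$.

*Type 3: all other indices.* We show that their total share is small. Put $\delta_i=\theta_i-\theta_{i^-}\le d_i$. Lemma A.1(b) with $(a,b,c)=(\vartheta_i,\theta_{i^-},\theta_i)$ gives
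$$N\gamma\,\psi(\theta_{i^-}-\varepsilon\delta_i,\theta_i)>6\lambda. \tag{A.3}$$
In particular $i^-<i$, so $w_i<\gamma$.

Let $i<k$ be of type 3 and of the same class. Suppose that $i\le k^-$ and $i^-\in W_k$. Then $\vartheta_k<\theta_{i^-}$ and $d_k\ge\delta_i$, so $[\vartheta_k',\theta_{k^-}]$ contains the interval in (A.3). This would make $k$ of type 1. Hence $i>k^-$ or $i^-\notin W_k$, which respectively imply
$$w_{i:k}<\gamma\qquad\text{or}\qquad s_k-s_i>\rho_k-\gamma\ge2^{-q-2}.$$

Split $(0,1]$ into $2^{q+2}$ equal intervals. The type 3 indices of class $q$ with $s_i$ in one such interval have total share below $\gamma$. Thus class $q$ contributes at most $4\lambda^{-4}$. The values of $\lambda$ are at least $\ell$ and are spaced by $\log2$, so all classes together contribute at most
$$4\ell^{-4}+\frac{4}{3\log2}\,\ell^{-3}\le2\ell^{-3}.$$
Adding the bound $2\ell^{-3}$ for types 1 and 2 completes the proof. $\square$

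**Proof of Theorem 4.4.** We draw $\theta'$ from a prior and bound the averages.

*Step 1: the perturbations.* Let $K=\lfloor\ell^2\rfloor$, so that $(1+\varepsilon)^{-(K-1)}\le e^{-\ell}$. Consider the targets
$$t=\big(i,\ \theta_i\pm\Delta_i(1+\varepsilon)^{-k}\big),\qquad i\in S,\quad0\le k<K,$$
whose second entry lies in $\mathring\Theta$. The quantities $W_t$, $\rho_t$ and $\ell_t$ refer to $\theta$. By (4.2), $\ell_t\ge\ell$.

For a lower target $t=(i,\vartheta)$, let the map $P_t$ replace $\eta_j$ by $\min(\eta_j,\vartheta)$ for all $j\le i$. For an upper target, let it replace $\eta_j$ by $\max(\eta_j,\vartheta)$ for all $j\ge i$. These maps are idempotent and send $\mathcal T$ into $\mathcal T$.

Two maps of the same side commute. A lower target $(i',\vartheta')$ and an upper target $(i,\vartheta)$ can fail to commute only if $i\le i'$ and $\vartheta'<\vartheta$. Their windows then overlap or are adjacent, since an index $j$ between them would satisfy $\vartheta\le\theta_j\le\vartheta'$.

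Fix an order of the targets in which $\rho_t$ is non-decreasing. For a set $\xi$ of targets, let $\theta^\xi$ result from applying the maps $P_t$, $t\in\xi$, to $\theta$ in this order. Since $\theta$ is ordered, $|\theta_j^\xi-\theta_j|\le\max_i\Delta_i$ for all $j$. Call $t$ *free* for $\xi$ if $P_t$ commutes with the maps of all later targets in $\xi$. In that case,
$$\theta^{\xi\cup\{t\}}=P_t\,\theta^{\xi\setminus\{t\}}. \tag{A.4}$$

*Step 2: the prior.* The function $F(x)=1/(x\log^2(e^2/x))$ decreases on $(0,1]$ and has integral $1/2$. Under the prior $\Pi$, each target $t=(i,\vartheta)$ belongs to $\xi$ independently, with odds
$$q_t=\ell^{-5}w_iF(\rho_t).$$

Call an index $j$ *touched* if it lies in the window of some $t\in\xi$. An untouched index has $\theta_j^\xi=\theta_j$. A lower target at $i$ whose window contains $j$ has $\rho_t\ge w_{j:i}$, and $\sum_{i\ge j}w_iF(w_{j:i})\le1/2$. Upper targets are symmetric. Therefore
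$$\Pi(j\text{ is touched})\le K\ell^{-5}\le\ell^{-3}. \tag{A.5}$$

Call a target with window $a{:}b$ *good* if none of $a-1$, $a$, $b$, $b+1$ is touched. A good target $t$ has three properties.

- It does not belong to $\xi$.
- It is a target for $\theta^\xi$, with the same window and the same distance.
- It is free. Indeed, a window that avoids these four indices and overlaps or adjoins $W_t$ lies strictly inside $W_t$, so its target comes earlier.

For good $t$, let $\Lambda_t^\xi=\log(f_{\theta^\xi}/f_{P_t\theta^\xi})(Y)$, where $f$ denotes the joint density. This is the statistic of Definition 4.2 for $\theta^\xi$.

*Step 3: a consequence of honesty.* Say that the competitor *excludes* $t=(i,\vartheta)$ if $L_i'>\vartheta$ for a lower target, or $U_i'<\vartheta$ for an upper target. It then covers no fixed point of $P_t$. We claim that
$$\sum_\xi\Pi(\xi)\,\mathbb E_{\theta^\xi}\Big[\mathbf 1\{(L',U')\text{ covers }\theta^\xi\}\sum_{t\text{ good, excluded}}q_te^{-\Lambda_t^\xi}\Big]\le\alpha. \tag{A.6}$$

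The argument adds one point to $\xi$, as in Mecke's formula. Fix the data $y$ and any randomization. Consider the pairs $(\xi,t)$ for which $\theta^\xi$ is covered and $t$ is good and excluded. Put $\xi'=\xi\cup\{t\}$. By (A.4), $\theta^{\xi'}=P_t\theta^\xi$, and this vector is not covered.

Moreover, $t$ is the only element of $\xi'$ that is both excluded and free for $\xi'$. Another such element $t'$ would lie in $\xi$ and be free for $\xi$. By (A.4), $\theta^\xi$ would then be a fixed point of $P_{t'}$, contradicting coverage.

Hence the map $(\xi,t)\mapsto\xi'$ is injective. As $\Pi(\xi')=q_t\Pi(\xi)$, we get
$$\sum_{(\xi,t)}\Pi(\xi)\,q_t\,f_{P_t\theta^\xi}(y)\le\sum_{\xi'}\Pi(\xi')\,f_{\theta^{\xi'}}(y)\,\mathbf 1\{\theta^{\xi'}\text{ is not covered}\}.$$
Integrating and using honesty proves (A.6).

Since $\log\ell_t\le\varepsilon^2\ell_t$, we have $e^{\varepsilon\ell_t}\ge\ell_t^9$. On the event $\Lambda_t^\xi\le(1-\varepsilon)\ell_t$, it follows that
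$$q_te^{-\Lambda_t^\xi}\ge\frac{\alpha w_i\,e^{\varepsilon\ell_t}}{\ell^5(\ell_t+2)^2}\ge\alpha\ell w_i. \tag{A.7}$$

*Step 4: conclusion.* Suppose that the competitor covers $\theta^\xi$ and beats $(L,U)$ at $i$, at distance $x$. Suppose also that $i$ is untouched and that all targets at $i$ are good. Choose $d=\Delta_i(1+\varepsilon)^{-k}$ with $x\le d<(1+\varepsilon)x$.

As $(1+\varepsilon)(1+53\varepsilon)\le1+55\varepsilon$, our bound on the beaten side is more than $(1+53\varepsilon)d$ away from $\theta_i$. This bound lies in $[\inf\Theta,\sup\Theta]$, so the point at distance $d$ on that side lies in $\mathring\Theta$. It thus defines one of our targets $t$, and the competitor excludes $t$.

The $\Pi$-average of the left side of (4.3) is therefore bounded by three contributions.

- Indices that are touched, or carry a target that is not good, contribute at most $(8K+1)\ell^{-3}$, by (A.5).
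- The case $\Lambda_t^\xi\le(1-\varepsilon)\ell_t$ contributes at most $1/\ell$, by (A.6) and (A.7).
- The case $\Lambda_t^\xi>(1-\varepsilon)\ell_t$ contributes at most $2K\cdot4\ell^{-3}$. To see this, apply Proposition 4.3 to $\theta^\xi$ and the good targets, separately for each $k$ and each side.

By (A.5), the share on which $\theta^\xi\ne\theta$ has average at most $\ell^{-3}$. The sum of this share and the left side of (4.3) thus has average at most $17/\ell+2\ell^{-3}\le18/\ell$. Some $\xi$ does not exceed the average, and we take $\theta'=\theta^\xi$. $\square$

**Proof of Theorem 5.1.** It suffices to consider $i\ge n^{3/4}$, and all estimates below are uniform in such $i$. Put $d=\tau R_i$, $\vartheta=\theta_i-d$ and $H=nd/g'(i/n)\asymp n^{2/3}(\log n)^{1/3}$. For each fixed $C$,
$$\theta_j-\vartheta=d\Big(1-\frac{i-j}H+o(1)\Big)\quad\text{for }0\le i-j\le CH,\qquad\frac{\kappa''(\theta_i)Hd^2}\varphi=2\tau^3\log n. \tag{A.8}$$
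The window of $t=(i,\vartheta)$ has $(1+o(1))H$ elements, so $\ell_t\sim\frac13\log n$.

(a) By (A.8) and Taylor's formula, $\Lambda_t$ has mean $(\tau^3/3+o(1))\log n$ and variance $O(\log n)$. For $\tau>1$, it thus exceeds $\ell_t$ with probability tending to one. Proposition 4.3 with $\ell=\frac14\log n$ gives the claim for every constant larger than $\tau$. As $\tau>1$ is arbitrary, (a) follows.

(b) On the coverage event, $L_i^{\mathcal J}>\vartheta$ requires a block $B\in\mathcal J$ that ends in $W_t$ and has $p_B^-(\vartheta)<\delta$. Each block ends in the windows of at most $n^{2/3+o(1)}$ indices $i$. This settles the case $\beta<1/3$.

Otherwise, choose $8\tau^3/27<\beta'<\beta''<\beta$, and note that $\delta=n^{-\beta+o(1)}$. We split the blocks ending in $W_t$ according to their length $l$.

*Short blocks, $l<H/\sqrt{\log n}$.* Raising all parameters in $B$ to $\theta_i$ can only increase the probability of $p_B^-(\vartheta)<\delta$. We then change measure to the parameter $\vartheta$ and use Hölder's inequality with exponent $a=(\log n)^{1/4}$. This bounds the probability by
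$$\delta^{1-1/a}\exp\{O(ald^2)\}=\delta n^{o(1)}.$$
Summing over blocks and averaging over $i$ gives at most $|\mathcal J|\,\delta\, n^{-1/3+o(1)}\to0$.

*Long blocks, $l>CH$.* For large $C$, we have $\mathbb E[Z_B]\le\kappa'(\vartheta)-cl/n$, where $c>0$ does not depend on $C$. Chernoff's inequality gives $\mathbb P(Z_B\ge\kappa'(\vartheta))\le e^{-c'l^3/n^2}\le n^{-3}$ if $C$ is large enough, and there are at most $n^2$ blocks. If $Z_B<\kappa'(\vartheta)$, the Berry–Esseen theorem gives $p_B^-(\vartheta)\ge1/3>\delta$.

*Remaining blocks.* Put $\zeta_B=\sqrt{l/(\varphi\kappa''(\vartheta))}\,(Z_B-\kappa'(\vartheta))$. From (A.8) and $\max_{x\ge0}\sqrt x(1-x/2)=\sqrt{8/27}$, we obtain
$$\mathbb E[\zeta_B]\le\sqrt{(16\tau^3/27+o(1))\log n}.$$
These blocks lie within $O(H)$ consecutive indices, so Kolmogorov's inequality gives $\max_B|\zeta_B-\mathbb E[\zeta_B]|=O_{\mathbb P}((\log n)^{1/4})$. With probability tending to one, all of them therefore satisfy $\zeta_B\le\sqrt{2\beta'\log n}$.

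It remains to bound their p-values from below. Define $u>0$ by $lu^2\kappa''(\vartheta)/\varphi=2\beta''\log n$, so that $u\to0$. Let all parameters in $B$ equal $\vartheta+u$. By Chebyshev's inequality, with probability tending to one, $\zeta_B\ge\sqrt{2\beta'\log n}$ and the log-likelihood ratio against $\vartheta$ is at most $(\beta''+o(1))\log n$. Under the parameter $\vartheta$, the event $\zeta_B\ge\sqrt{2\beta'\log n}$ thus has probability at least $n^{-\beta''-o(1)}>\delta$. Hence $\zeta_B\le\sqrt{2\beta'\log n}$ implies $p_B^-(\vartheta)>\delta$. $\square$

**Proof of Theorem 6.1.** (a) We use that the two-sample deviance test is unbiased. This is classical; see Chhikara [3] for the inverse Gaussian case. We give a proof for arbitrary volumes.

The three densities have the form
$$C_0(v/\varphi)\,V(y)^{-1/2}\exp\{-v\,\mathfrak d(y,\mu)/(2\varphi)\},$$
with $V(y)=1,\ y^2,\ y^3$ and canonical links $h(y)=y,\ -1/y,\ -1/(2y^2)$, respectively. Consider the first pair, with deviance $D_1$, and put $X=Y_1-Y_2$. For equal means, the density of $X$ given $Z_{1:2}=z$ is
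$$f_z(x)=C(\varphi)\sqrt{\frac{V(z)}{V(y_1)V(y_2)}}\;e^{-D_1/(2\varphi)},\qquad C(\varphi)=\frac{C_0(v_1/\varphi)\,C_0(v_2/\varphi)}{C_0(v_{1:2}/\varphi)}.$$
Hence $\mathbb E[e^{-uD_1/2}\mid Z_{1:2}=z]=C(\varphi)/C(\varphi/(1+u\varphi))$ for $u\ge0$. This depends neither on $z$ nor on the common mean. In the normal and inverse Gaussian cases, it equals $(1+u\varphi)^{-1/2}$.

For fixed $z$, the deviance $D_1$ is strictly convex in $x$, vanishes at $0$, and diverges at both ends of the range. Its derivative is a constant multiple of $h(y_1)-h(y_2)$. The ratio
$$\frac{x}{(h(y_1)-h(y_2))\sqrt{V(y_1)V(y_2)}}$$
equals one in the normal and gamma cases. In the inverse Gaussian case, it equals $(1+x^2/(4y_1y_2))^{-1/2}$, which is a function of $D_1=v_1v_2x^2/(v_{1:2}\,z\,y_1y_2)$. Thus $xf_z(x)$ is always the derivative of a function of $D_1$. It integrates to zero over every interval $I=\{D_1\le u\}$, $u>0$. Letting $u\to\infty$ shows that it also integrates to zero over $I^c$.

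For unequal means, the conditional density is proportional to $e^{bx}f_z(x)$ for some $b$. Let $a_0+a_1x$ be the chord of $e^{bx}$ through the end points of $I$, so that $a_0>0$. By convexity,
$$\int_Ie^{bx}f_z\le a_0\int_If_z,\qquad\int_{I^c}e^{bx}f_z\ge a_0\int_{I^c}f_z.$$
So $\mathbb P(D_1\le u)$ is largest for equal means. By independence, $D$ is stochastically at least as large as a variable with law $G_\varphi$, whence $\mathbb P(\hat\varphi<\varphi)\le\alpha/2$. On $\{\hat\varphi\ge\varphi\}$, inequality (3.1) shows that the plug-in band contains the dyadic band of level $1-\alpha/2$. This proves (a).

(b) This follows from the proof of Theorem 4.4 and the convention stated after Lemma A.1.

(c) First let the means agree within each pair. The laws $G_\varphi$ form an exponential family with natural parameter $-1/(2\varphi)$, so they are stochastically increasing in $\varphi$. Their variance, and the derivative of their mean in $\varphi$, are of exact order $n$, locally uniformly in $\varphi$. Chebyshev's inequality then shows that $\mathbb P(\hat\varphi>\varphi+x/\sqrt n)$ is uniformly small for large $x$ and $n$.

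In general, compare $\theta$ with the vector in which each $\theta_{2b-1}$ is raised to $\theta_{2b}$. Since $\mathring\Theta$ is unbounded below, the likelihood ratio of $\theta$ against this vector has a finite second moment under the latter, bounded by
$$\exp\Big\{O\Big(\sum_b(\theta_{2b}-\theta_{2b-1})^2\Big)\Big\}\le\exp\{O((\theta_n-\theta_1)^2)\}=O(1).$$
The Cauchy–Schwarz inequality transfers the claim to $\theta$. $\square$
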